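\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Nearly Quadratic Gap between One-step and Two-step\\ Covariate Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under \emph{covariate shift}, the training and test inputs follow different distributions, while the labels depend on the inputs in the same way.
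\emph{Two-step} approaches compute importance weights without looking at the labels and then minimize a weighted empirical risk.
\emph{One-step} approaches let the labels influence the weights.
In this paper, we determine how many samples this freedom can save in the worst case, for the problem of choosing between a classifier and its negation when the label distribution is unrestricted.
We construct families of shifts in very high dimension, with importance between $1/2$ and $3/2$, on which a simple one-step method attains vanishing excess risk from $n$ samples.
In contrast, every two-step method with $n^2/\operatorname{polylog}(n)$ samples has an instance on which it suffers a constant excess risk with probability $1/2-o(1)$.
Conversely, for any family with bounded importance, a method that attains excess risk $\varepsilon$ from $n$ samples can be replaced by a two-step method that attains $O(\varepsilon)$ from $O(n^2/\varepsilon^4)$ samples.
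At a small fixed accuracy, the worst-case exponent is therefore exactly two.
\end{abstract}

\section{Introduction}

A predictor is often deployed on a population that differs from the one on which it was trained.
In the setting of covariate shift \cite{shimodaira}, only the input distribution changes, and the learner has labeled training samples and unlabeled test samples.

The standard remedy has two steps.
The first computes weights from the inputs, usually by estimating the \emph{importance}, i.e., the ratio of the test and training input densities \cite{huang,kanamori,sugiyama08,yamada}.
The second minimizes the weighted training loss.
Zhang, Yamane, Lu, and Sugiyama \cite{zhang} questioned this division.
Appealing to Vapnik's advice against solving a more general problem on the way to the problem of interest \cite{vapnik}, they learned the weights and the predictor together and observed better performance.

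Their work raises a basic question.
Is the division into two steps costly in itself, or could a better first step always recover the loss?
An answer needs a lower bound against \emph{all} ways of computing weights from the inputs.
Hardness of importance estimation is not enough, because inaccurate weights can still give accurate weighted averages.

In this paper, we answer the question for the task of choosing between a classifier and its negation under the zero-one loss, with no assumption on the conditional label distribution.
Our main result is a family of shifts, with importance in $[1/2,3/2]$, that has the following two properties.
\begin{itemize}
\item A one-step method attains expected excess risk at most $1/\log n$ from $n$ training and $n$ test samples (Theorem~\ref{thm:one}).
\item With up to $n^2/(\log n)^{53}$ samples of each kind, every two-step method is asymptotically no better than a coin flip on some instance in which the two risks differ by a universal constant (Theorem~\ref{thm:two}).
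\end{itemize}
The two-step method may know the family, use unlimited computation, and output negative weights.
It only has to choose its weights and hyper-parameters without the labels.
The family is built for the purpose and has a very large input dimension.
We complement the separation by showing that, at fixed accuracy and up to a constant factor in that accuracy, no family with bounded importance has a gap larger than quadratic (Theorem~\ref{thm:converse}).

\section{Preliminaries}

In this section, we define the two kinds of methods and review related results.

\subsection{Problem Formulation}

Let $P$ and $Q$ be the training and test distributions on an input space $\cX$, and let $r=dQ/dP$ be the importance.
A \emph{family of shifts} $\cP$ is a set of such pairs $(P,Q)$.
Labels lie in $\{-1,+1\}$ and have the same conditional mean $\mu(x)=\bE[y\mid x]$ in both phases.
An \emph{instance} of $\cP$ consists of a pair in $\cP$ and an arbitrary measurable $\mu\colon\cX\to[-1,1]$.

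We take the hypothesis set to be the two constant classifiers $f\in\{-1,+1\}$.
The set $\{-f_0,f_0\}$, for any fixed classifier $f_0$, reduces to this one by multiplying the labels by $f_0(x)$.
The test risk under the zero-one loss is
\[
R(f)=\frac{1-f\theta}{2},\qquad \theta=\bE_Q[\mu]=\bE_P[r\mu].
\]
Thus the \emph{excess risk} $R(f)-\min_{f'}R(f')$ equals $|\theta|$ if $f\theta<0$ and is zero otherwise.
In particular, the excess risk of $\sign(\widehat\theta)$ is at most $|\widehat\theta-\theta|$ for any estimate $\widehat\theta$.

A \emph{method with sample size $N$} is a measurable, possibly randomized rule that receives $N$ independent labeled training samples $(x_i,y_i)$ and $N$ independent test inputs, and outputs $\widehat f\in\{-1,+1\}$.
It may depend on $\cP$.

\begin{definition}
\label{def:two}
A method is \emph{two-step} if it first computes $w\in\bR^N$, $b\in\bR$, and a tie-breaking sign from the $2N$ inputs and its own randomness, and then outputs
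$\widehat f=\sign\bigl(\sum_{i=1}^N w_iy_i-b\bigr)$.
\end{definition}

Every function of a binary label is affine.
Hence Definition~\ref{def:two} covers the minimization of $\sum_iw_i\ell(f,y_i)+\Omega(f)$ over the two hypotheses, for any loss $\ell$ and any weights and regularizer $\Omega$ computed from the inputs.
This includes the weights of kernel mean matching \cite{huang}, KLIEP \cite{sugiyama08}, and uLSIF \cite{kanamori}, as well as flattened \cite{shimodaira} and relative \cite{yamada} weights.
It also covers the sign of any estimator of $\theta$ that is affine in the labels.
It does not cover tuning with the labels, e.g., by importance-weighted cross validation \cite{sugiyama07}, which already makes the weights depend on them.

We write $I(\cdot)$ for the indicator function and $C$ for universal constants.
All $o(1)$ terms refer to $n\to\infty$ and are uniform over methods.

\subsection{Previous Work}

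Bickel et al.\ \cite{bickel} trained weights and a classifier in one optimization.
Zhang et al.\ \cite{zhang} derived such an objective from an upper bound on the test risk.
For norm-bounded linear models that contain the importance, their guarantee is $\sqrt2$ times the best surrogate risk plus $O_p(n^{-1/4})$.
It places no limit on two-step methods.

Weighting has guarantees of its own.
Ge et al.\ \cite{ge} showed that weighted maximum likelihood is minimax optimal in certain misspecified problems.
Adil and B{\l}asiok \cite{adil} analyzed estimated weights for unrestricted bounded label functions, as in our formulation.
The lower bounds of Ben-David and Urner \cite{bendavid} apply to all methods and so do not separate the two kinds.

Doubly robust methods \cite{kato,lee} reduce the effect of importance estimation error.
Gu et al.\ \cite{gu} removed the first-order stochastic error of one nuisance function without a model for the other.
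These results improve the rate at which a small error decays.
In our separation, the error of all two-step methods stays constant far beyond the sample size at which the problem becomes solvable.

In Gaussian models, affine estimators of a known linear functional are nearly minimax over convex parameter sets \cite{donoho}, and can fail over nonconvex ones \cite{cailow}.
Our set of label functions is convex, and the difficulty is that the functional is unknown.

Our construction combines several classical ideas.
The one-step method clips contaminated observations, following Huber \cite{huber}.
The lower bound matches moments of Poisson mixtures, as in the estimation of unseen species \cite{valiant,wuyang}.
The converse turns a distinguisher into a predictor, in the spirit of \cite{kothari,vadhan}, and then applies Maurey's sampling argument \cite{pisier} and the selection rule of Yatracos \cite{yatracos}.
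Quadratic relations between testing and estimation appear for particular classes in \cite{gerber,jia}.

\section{Proposed Method}

In this section, we construct the family, give a one-step method for it, and show that all two-step methods fail.

\subsection{A Family of Shifts}
\label{sec:family}

The shift is driven by $k$ pairs of features, hidden among many irrelevant ones.
Occasionally an input carries a tag that names a relevant feature.
The tags are almost, but not exactly, uniform over those features.

For a large integer $n$, set
\begin{equation}
\label{eq:param}
\begin{gathered}
J=\lceil1000\log n\rceil,\qquad k=\lfloor n/J^{16}\rfloor,\qquad \sigma=J^7,\qquad \kappa=\sqrt{k(1+\sigma^2)},\\
\tau=J^8,\qquad \delta=12J^{-9},\qquad s=J^{18}.
\end{gathered}
\end{equation}
For $D\ge2k$, an input is $x=(z,t)\in\bR^D\times\{0,1,\ldots,D\}$.
A member of the family $\cP_{n,D}$ is specified by an injection $\iota\colon[k]\times\{-1,+1\}\to[D]$ and a distribution $\pi$ on $[k]\times\{-1,+1\}$ within total variation distance $\delta$ of uniform.

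Let $\xi_l,\zeta_l$ ($l\in[k]$) be independent standard Gaussian variables.
Let $G$ be the law of the vector $z$ whose relevant coordinates are
\[
z_{\iota(l,b)}=\frac{\xi_l+b\sigma\zeta_l}{\sqrt{1+\sigma^2}}
\]
and whose other coordinates are independent standard Gaussian variables.
Define
\begin{equation}
\label{eq:nu}
\nu(z)=\frac1{\sqrt k}\sum_{l=1}^k\xi_l=\frac1{2k}\sum_{l,b}\kappa z_{\iota(l,b)}.
\end{equation}
Under $P$, the vector $z$ follows $G$ conditioned on $|\nu|\le2$.
Its density with respect to $G$ is at most $4/3$.
The tag $t$ is independent of $z$.
With probability $2s/n$ it equals $\iota(l,b)$ with $(l,b)\sim\pi$, and otherwise it equals $0$.
Finally, $Q$ is defined by the importance
\[
r(x)=1+\nu(z)/4\in[1/2,3/2].
\]

\subsection{One-step Approach}

By \eqref{eq:nu}, a nonzero tag $t$ would give an unbiased estimate $1+\kappa z_t/4$ of the importance if $\pi$ were uniform.
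We therefore use the tagged features as basis functions for the weights.
The labels are used to shrink any basis function whose effect on the weighted risk is too large.
Algorithm~\ref{alg:one} describes the procedure.

\begin{algorithm}[ht]
\caption{Weighted Risk Minimization with Label-dependent Shrinkage}
\label{alg:one}
\begin{algorithmic}[1]
\STATE $t_1,\ldots,t_s\gets$ the first $s$ nonzero tags of the $n$ test inputs (output $+1$ if there are fewer)
\FOR{$e=1,\ldots,s$}
\STATE $\widehat V_e\gets\frac\kappa n\sum_{i=1}^ny_iz_{i,t_e}$
\STATE $\beta_e\gets\tau/\max(\tau,|\widehat V_e|)$
\ENDFOR
\STATE $g(x)\gets1+\frac\kappa{4s}\sum_{e=1}^s\beta_ez_{t_e}$
\STATE output a minimizer of $\sum_{i=1}^ng(x_i)I(f\ne y_i)$ over $f\in\{-1,+1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:one}
For all sufficiently large $n$ and all $D\ge2k$, Algorithm~\ref{alg:one} with sample size $n$ has expected excess risk at most $1/\log n$ on every instance of $\cP_{n,D}$.
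\end{theorem}

\begin{proof}
Let $\clip$ denote projection onto $[-\tau,\tau]$.
By Chebyshev's inequality, there are fewer than $s$ nonzero tags with probability at most $2/s$.
Otherwise, the $s$ tags are independent draws from $\pi$, and the algorithm outputs the sign of
\[
\widehat\theta=\frac1n\sum_{i=1}^ny_i+\frac1{4s}\sum_{e=1}^s\clip(\widehat V_e).
\]
Put $a_l=\sqrt k\,\bE_P[y\xi_l]$ and $c_l=\sqrt k\,\bE_P[y\zeta_l]$.
Then
\[
\theta=\bE_P[y]+\frac1{4k}\sum_la_l,\qquad \frac1k\sum_l(a_l^2+c_l^2)\le\frac43,
\]
where the second relation is Bessel's inequality in $L_2(G)$ for the function $\bE[y\mid z]\,dP/dG$.
Given $t_e=\iota(l,b)$, the variable $\widehat V_e$ has mean $a_l+b\sigma c_l$.

We now pass from $s^{-1}\sum_e\clip(\widehat V_e)$ to $k^{-1}\sum_la_l$, measuring errors in expected absolute value.
Replacing each $\widehat V_e$ by its conditional mean costs at most $\kappa\sqrt{4/(3n)}\le2/J$.
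Replacing the average over the tags by the expectation under $\pi$ costs at most $\tau/\sqrt s=1/J$.
Replacing $\pi$ by the uniform distribution costs at most $2\tau\delta=24/J$.
Finally,
\[
\frac{\clip(a+\sigma c)+\clip(a-\sigma c)}2=\frac{\clip(\sigma c+a)-\clip(\sigma c-a)}2
\]
lies between $0$ and $a$, and it equals $a$ when $|a|+\sigma|c|\le\tau$.
Removing the clipping therefore costs at most
\[
\frac1k\sum_l\frac{|a_l|(|a_l|+\sigma|c_l|)}\tau\le\frac{4(1+\sigma)}{3\tau}\le\frac2J.
\]
The expected excess risk is at most $2/s+n^{-1/2}+29/(4J)\le1/\log n$.
\end{proof}

\begin{remark}
The bound on $|\widehat\theta-\theta|$ uses only $|y|\le1$.
Replacing $y$ by a bounded loss gives an estimator of the test risk of any fixed predictor.
\end{remark}

\subsection{Theoretical Analysis of Two-step Approaches}

A two-step method has three natural options.
It can use so few tags that it probably meets no oversampled feature, but then the noise $\sigma c_l$ hides the signal.
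It can average over many tags, but then the oversampled features can cancel the signal.
It can also try to correct the oversampling by counting repeated tags.
Our first lemma constructs an oversampling pattern against which counting does not help.

Set $M=J^{10}$ and $\Lambda=J^{16}$.
Each pair of features will have a hidden \emph{type} $j\in\{0,\ldots,J\}$, which determines its tagging rate $\lambda_j=1+\Lambda j^2$ and a value $v_j$.
Let $u=1/\lambda_J$, $v_0=\omega_0=1$, and
\[
v_j=(-1)^jM,\qquad\omega_j=2(-1)^j\binom{2J}{J+j}\Big/\binom{2J}J\qquad(1\le j\le J).
\]

\begin{lemma}
\label{lem:match}
Draw $j$ with probability proportional to $|\omega_j|e^{u\lambda_j}/(|v_j|\lambda_j)$, and then draw $K\sim\mathrm{Poisson}(u\lambda_j)$.
Then
\begin{enumerate}
\item[(a)] $\bE[\lambda_jI(j\ge1)]\le6J/M$;
\item[(b)] $\bE[v_j\mid K]=0$ whenever $1\le K\le J$;
\item[(c)] $\bE[v_j^2\mid K=1]\le3JM$, and $\Pr(j=0\mid K)\le M/\Lambda$ whenever $K\ge2$.
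\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:match}.
Almost all pairs have value one, yet a pair that has been tagged any number of times from $1$ to $J$ has conditional mean value zero.
The second lemma gives conditions under which no linear threshold function can tell a label vector from its negation.

\begin{lemma}
\label{lem:sym}
Let $y_1,\ldots,y_N\in\{-1,+1\}$ be conditionally independent given a random element $\vartheta$, with conditional means $m_i(\vartheta)=L_i(\vartheta)+E_i(\vartheta)$.
Let $\gamma\in(0,1]$, and assume that for all $i$ and all $w\in\bR^N$,
\begin{enumerate}
\item[(a)] $\bE[m_i^2]\le\gamma^2$;
\item[(b)] $\bE[(\sum_iw_iE_i)^2]\le\gamma^2\|w\|_2^2$;
\item[(c)] the law of $\sum_iw_iL_i$ is within total variation distance $\gamma$ of a law symmetric about zero.
\end{enumerate}
Then, for every $w\in\bR^N$ and every open or closed half-line $A$,
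\[
\Bigl|\Pr\Bigl(\sum_iw_iy_i\in A\Bigr)-\Pr\Bigl(-\sum_iw_iy_i\in A\Bigr)\Bigr|\le C\gamma^{1/5}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:sym}.
The two lemmas lead to our main theorem.

\begin{theorem}
\label{thm:two}
There are a universal constant $c_0>0$ and dimensions $D=D(n)$ with the following property.
For every two-step method with sample size $N\le n^2/(\log n)^{53}$, some instance of $\cP_{n,D}$ satisfies
\[
\Pr\Bigl(R(\widehat f)-\min_fR(f)\ge c_0\Bigr)\ge\frac12-o(1).
\]
\end{theorem}

A proof of Theorem~\ref{thm:two} is given in Appendix~\ref{app:two}.
The theorem also applies to model evaluation.
If an estimator of $\theta$ is affine in the labels, with coefficients computed from the inputs, then its sign is a two-step method.
On some instance, its error is therefore at least $c_0$ with probability $1/2-o(1)$.

\section{A Converse for Arbitrary Families of Shifts}

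In this section, we show that the exponent in Theorem~\ref{thm:two} cannot be increased by a different construction.

\begin{theorem}
\label{thm:converse}
Let $\cP$ be any family of shifts with $r\le r_{\max}$, and let $\varepsilon\in(0,1)$.
Suppose that some method with sample size $n$ has expected excess risk at most $\varepsilon$ on every instance of $\cP$.
Then some two-step method with sample size at most $Cr_{\max}^2n^2/\varepsilon^4$ has expected excess risk at most $35\varepsilon$ on every instance of $\cP$.
\end{theorem}

The proof, in Appendix~\ref{app:converse}, builds weights from the influence of a single label on the given method.
The resulting method is not computationally efficient.

Let $n_1(\cP,\varepsilon)$ be the least sample size at which some method has expected excess risk at most $\varepsilon$ on all instances of $\cP$.
Define $n_2(\cP,\varepsilon)$ in the same way for two-step methods.
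Theorems~\ref{thm:one}--\ref{thm:converse} immediately give the worst-case relation between the two.

\begin{corollary}
Fix $0<\varepsilon<c_0/140$.
For all sufficiently large $n$,
\[
\frac{n^2}{(\log n)^{53}}\le\sup_{\cP:\;n_1(\cP,\varepsilon)\le n}n_2(\cP,35\varepsilon)\le\frac{Cn^2}{\varepsilon^4},
\]
where $\cP$ ranges over families of shifts, on arbitrary input spaces, with importance in $[1/2,3/2]$.
\end{corollary}

\section{Conclusion}

We studied the cost of fixing the weights before looking at the labels.
For a choice between a classifier and its negation, with bounded importance and a small fixed accuracy, this restriction squares the sample size in the worst case, up to logarithmic factors.
The separation comes from robustness: slightly contaminated information about the shift is useless for label-free weighting, but becomes useful once the labels can shrink the weights.

This supports the principle behind the one-step approach of \cite{zhang}, although our algorithm differs from theirs and we make no claim about their objective.
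Our result is asymptotic, and the logarithmic factors are not optimized.
It remains open whether they can be removed, and how large the gap can be when the input dimension is polynomial in $n$ and the model is a standard parametric one.

\appendix

\section{Proof of Lemma~\ref{lem:match}}
\label{app:match}

We have $|\omega_j|\le2$, $|\omega_1|\ge1$, and $u\lambda_j\le1$.
The normalizing constant of the type distribution is at least its $j=0$ term, which is $e^u\ge1$.
Each $j\ge1$ therefore contributes at most $2e/M\le6/M$ to the expectation in (a).

Given $K\ge1$, the probability of type $j$ is proportional to
\begin{equation}
\label{eq:post}
|\omega_j|\lambda_j^{K-1}/|v_j|.
\end{equation}
Since $v_j$ and $\omega_j$ have the same sign, $\bE[v_j\mid K]$ is proportional to
\[
\sum_{j=0}^J\omega_j\lambda_j^{K-1}=\binom{2J}J^{-1}\sum_{j=-J}^J(-1)^j\binom{2J}{J+j}(1+\Lambda j^2)^{K-1}.
\]
The last sum is a finite difference of order $2J$ of a polynomial of degree $2K-2$.
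It vanishes for $K\le J$, which proves (b).

The $j=0$ term of \eqref{eq:post} equals one, so $\bE[v_j^2\mid K=1]\le\sum_j|\omega_jv_j|\le1+2JM\le 3JM$.
For $K\ge2$, the $j=1$ term is at least $\Lambda/M$.
This proves (c). \qed

\section{Proof of Lemma~\ref{lem:sym}}
\label{app:sym}

We use two classical results.
\begin{itemize}
\item \emph{Berry--Esseen bound in $L_1$} \cite{chen}. A sum of independent centered variables $X_i$ with total variance $V>0$ can be coupled with a $N(0,V)$ variable so that their expected absolute difference is at most $C\sum_i\bE|X_i|^3/V\le C\max_i\|X_i\|_\infty$.
\item \emph{Littlewood--Offord--Erd\H{o}s inequality} \cite{erdos}. If $|w_1|,\ldots,|w_h|\ge a>0$ and the $\epsilon_i$ are independent uniform signs, then $\sum_{i\le h}w_i\epsilon_i$ lies in any given interval of length $\ell$ with probability at most $C(1+\ell/a)/\sqrt h$.
\end{itemize}

Let $T=\sum_iw_iy_i$ and $h=\lceil\gamma^{-4/5}\rceil$, and order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$.
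By (a), the first $\min(h,N)$ labels can be coupled with independent uniform signs $\epsilon_i$, independent of $\vartheta$, so that they all agree except with probability $h\gamma\le2\gamma^{1/5}$.
This proves the lemma if $w$ has at most $h$ nonzero entries.

Otherwise, let $W^2=\sum_{i>h}w_i^2>0$.
Given $\vartheta$, the sum $\sum_{i>h}w_i(y_i-m_i)$ has variance $W^2-\sum_{i>h}w_i^2m_i^2$.
Its standard deviation thus differs from $W$ by at most $\sum_{i>h}w_i^2m_i^2/W$.
Applying the Berry--Esseen bound conditionally on $\vartheta$, we obtain a standard Gaussian variable $Z$, independent of $\vartheta$ and the $\epsilon_i$, such that
\[
\bE\Bigl|\sum_{i>h}w_i(y_i-m_i)-WZ\Bigr|\le C|w_h|+\gamma^2W.
\]
Define
\[
T'=\sum_{i\le h}w_i\epsilon_i+WZ+\sum_{i>h}w_iL_i,\qquad\ell=h^{1/4}(|w_h|+\gamma W).
\]
By (b), $\bE|\sum_{i>h}w_iE_i|\le\gamma W$.
Markov's inequality now gives
\[
\Pr(|T-T'|>\ell)\le h\gamma+Ch^{-1/4}\le C\gamma^{1/5}.
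\]

The three terms of $T'$ are independent.
Consider an interval of length $2\ell$.
If $|w_h|\ge\gamma W$, the Littlewood--Offord--Erd\H{o}s inequality shows that $T'$ lies in it with probability at most $Ch^{-1/4}$.
Otherwise, the Gaussian term bounds this probability by $2\ell/W\le4h^{1/4}\gamma$.
In both cases, $T$ and $T'$ give every half-line the same probability up to $C\gamma^{1/5}$.
By (c), the law of $T'$ is within total variation distance $\gamma$ of a symmetric law, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Since a method can ignore samples, we take $N=\lfloor n^2/(\log n)^{53}\rfloor$.
Throughout, $n$ is large, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(G)$.
We draw an instance at random and verify the conditions of Lemma~\ref{lem:sym}, conditionally on what the first step can see.

\paragraph{Step 1: a random instance.}
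Fix an odd $1$-Lipschitz function $\phi$ that vanishes outside $[-1,1]$ and satisfies, for $Z\sim N(0,1)$,
\[
\phi_1:=\bE[Z\phi(Z)]>0,\qquad\bE[(Z^3-3Z)\phi(Z)]=0.
\]
It exists because these two linear functionals are linearly independent on the odd Lipschitz functions supported in $[-1,1]$.
We have $|\phi|\le1$.
The coefficients $\phi_d$ of $\phi$ in the orthonormal Hermite basis satisfy $\sum_d\phi_d^2\le1$ and $\phi_0=\phi_2=\phi_3=\phi_4=0$.

Draw the following independently: a uniform injection $\iota$, a uniform sign $\varsigma$, types $j_1,\ldots,j_k$ as in Lemma~\ref{lem:match}, and standard Gaussian variables $\eta_l,\eta'_l$ ($l\in[k]$).
Write $\vartheta=(j_l,\eta_l,\eta'_l)_{l\le k}$, and set
\[
\pi(l,b)=\frac{\lambda_{j_l}}{2\sum_{l'}\lambda_{j_{l'}}},\qquad
a_l=v_{j_l}+I(j_l\ge1)JM\eta_l,\qquad c_l=\frac{\eta'_l}{2J}.
\]
Define the linear function $\Delta$ of $z$ by
\[
\nu+\Delta=\frac1{\sqrt k}\sum_l(a_l\xi_l+c_l\zeta_l).
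\]
Lemma~\ref{lem:match}(a) gives $\bE[\lambda_{j_l}-1]\le\delta/2$ and $\Pr(j_l\ge1)\le6J/(M\Lambda)$.
Hence
\begin{equation}
\label{eq:delta}
\bE\|\Delta\|^2=\bE[(a_1-1)^2+c_1^2]\le2J^2M^2\cdot\frac{6J}{M\Lambda}+\frac1{4J^2}\le\frac1{2J^2}.
\end{equation}
Let $\cG$ be the event that $k^{-1}\sum_l(\lambda_{j_l}-1)\le\delta$ and $\|\Delta\|^2\le J^{-2}$.
Both quantities are averages of $k$ independent variables with sub-exponential norm $J^{O(1)}$.
By Bernstein's inequality, $\Pr(\cG^c)\le e^{-\sqrt n}$.
The distribution $\pi$ is a mixture that gives weight $k/\sum_l\lambda_{j_l}$ to the uniform distribution.
On $\cG$, the pair $(\iota,\pi)$ therefore defines a member of $\cP_{n,D}$.

On $\cG$, let $\rho^2=(1+1/J)^2-\|\nu+\Delta\|^2\in[0,4/J]$.
With an independent $Z_0\sim N(0,1)$, put
\[
U=\frac{\nu+\Delta+\rho Z_0}{1+1/J},\qquad\mu_\vartheta(z)=\bE_{Z_0}[\phi(U)].
\]
Under $G$, the variable $U$ is standard Gaussian; expectations under $G$ include $Z_0$ from now on.
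Off $\cG$, put $\mu_\vartheta=0$ and generate the inputs from $(\iota,\pi)$ in the same way as before.
The label function of the instance is $\mu=\varsigma\mu_\vartheta$.

If $|U|\le1$ and $|\nu|>2$, then $|\Delta+\rho Z_0|>1/2$.
On $\cG$, this Gaussian variable has variance at most $5/J$, so
\begin{equation}
\label{eq:tail}
\bE_G[\phi(U)^2I(|\nu|>2)]\le2e^{-J/40}\le n^{-24}.
\end{equation}
The function $\mu_\vartheta$ is odd and $P$ is symmetric in $z$.
Also, $\bE_G[\nu\phi(U)]=\phi_1\bE_G[\nu U]\ge\phi_1(J-1)/(J+1)$.
Together with \eqref{eq:tail}, these facts give, on $\cG$,
\[
\bE_Q[\mu_\vartheta]=\frac{\bE_G[\nu\phi(U)I(|\nu|\le2)]}{4\,G(|\nu|\le2)}\ge\frac{\phi_1}8=:c_0.
\]
Thus the output $-\varsigma$ has excess risk at least $c_0$ on $\cG$.
By averaging over instances, it suffices to prove
\begin{equation}
\label{eq:goal}
\Pr(\widehat f=\varsigma)\le\tfrac12+o(1).
\end{equation}

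\paragraph{Step 2: what the first step can see.}
Generate the nonzero tags from an infinite sequence of independent draws from $\pi$.
Reveal an initial segment whose length is Poisson with mean $u\sum_l\lambda_{j_l}\ge uk$.
Here $uk$ is of order $n/J^{34}$, while the expected number of nonzero tags among the $2N$ inputs is $4Ns/n=o(uk)$.
With probability $1-o(1)$, the segment contains all the tags that the inputs use.

Let $K_{l,b}$ count the occurrences of $(l,b)$ in the segment, and write
\[
\mathbf K=(K_{l,b})_{l,b},\qquad K_l=K_{l,-1}+K_{l,+1},\qquad S=\{(l,b):K_{l,b}\ge1\}.
\]
Given the types, the $K_{l,b}$ are independent Poisson variables with means $u\lambda_{j_l}/2$.
Given $\mathbf K$, the order of the segment is uniform and independent of $\vartheta$.
Up to an event of probability $o(1)$, the tags can therefore be simulated from $\mathbf K$ and $\iota|_S$.
We write $z_S=(z_{\iota(l,b)})_{(l,b)\in S}$.

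Next, consider the $2N\times D$ matrix of features.
Condition on $\vartheta$, $\varsigma$, $\mathbf K$, $\iota|_S$, the columns in $\iota(S)$, and the labels.
Among the remaining columns, $2k-|S|$ are relevant, and they occupy uniformly random positions.
Their joint law has a density with respect to the standard Gaussian law, and this density does not depend on $D$.
All the other columns are independent standard Gaussian vectors.

The likelihood ratio of the remaining columns against pure Gaussian noise is the average of that density over all ordered choices of positions.
It is a U-statistic with an integrable kernel of mean one.
Hence it converges to one in $L_1$ as $D\to\infty$: for bounded kernels the variance tends to zero, and the general case follows by truncation.
By dominated convergence, we can choose $D=D(n)$ so that replacing these columns by independent noise changes the joint law of $\varsigma$ and the data by at most $1/n$ in total variation.
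This choice does not depend on the method.

The noise and the uniform injection $\iota|_S$ can be regarded as the method's own randomness.
At a cost of $o(1)$ in \eqref{eq:goal}, we may thus assume that the first step sees only
\[
\cO=\bigl(\mathbf K,\ \text{the vectors $z_S$ of the $2N$ inputs}\bigr).
\]
Given $\mathbf K$, these vectors are independent of $\vartheta$.
So the law of $\vartheta$ given $\cO$ is its law given $\mathbf K$.
Under this law the types are independent, $j_l$ has the conditional law of Lemma~\ref{lem:match} given $K=K_l$, and the $\eta_l,\eta'_l$ remain independent standard Gaussian variables.

Given $(\cO,\vartheta,\varsigma)$, the labels are independent with means $\varsigma m_i$, where $m_i$ is the value of $\bE_P[\mu_\vartheta\mid z_S]$ at the $i$-th training input.
Define the following functions of $z_S$:
\[
q=G(|\nu|\le2\mid z_S),\qquad
B=\frac{\bE_G[\nu+\Delta\mid z_S]}{1+1/J},\qquad
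\Psi=\bE_G[\mu_\vartheta I(|\nu|\le2)\mid z_S]-\phi_1B.
\]
The function $q$ does not depend on $\vartheta$.
A subscript $i$ denotes evaluation at the $i$-th training input.
Then
\begin{equation}
\label{eq:split}
m_i=L_i+E_i,\qquad L_i=\phi_1B_i/q_i,\qquad E_i=\Psi_i/q_i.
\end{equation}
Explicitly,
\begin{equation}
\label{eq:B}
B=\frac1{(1+1/J)\sqrt k}\sum_l(a_l,c_l)\,\Pi_l\,(\xi_l,\zeta_l)^\top,
\end{equation}
where $\Pi_l$ is the orthogonal projection of $\bR^2$ onto the span of $\{(1,b\sigma):(l,b)\in S\}$.

Call $\mathbf K$ \emph{regular} if
\[
\max_lK_l\le J,\qquad\|\bE_G[\nu\mid z_S]\|^2\le J^{-3/2},\qquad\bE[\|B\|^2\mid\mathbf K]\le J^{-3/2}.
\]
The first condition fails with probability at most $k/(J+1)!$, because $u\lambda_j\le1$.
The second quantity has expectation at most $\Pr(K_1\ge1)\le2u$.
By \eqref{eq:delta}, the third has expectation at most $4u+J^{-2}$.
Hence $\mathbf K$ is regular with probability $1-o(1)$.

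\paragraph{Step 3: the linear part is almost symmetric.}
Fix $\cO$ with regular $\mathbf K$, and fix $w\in\bR^N$.
By \eqref{eq:B},
\[
\sum_iw_iL_i=\sum_l(a_lp_l+c_lp'_l)
\]
for fixed vectors $(p_l,p'_l)$ in the range of $\Pi_l$.
In particular, $p_l=p'_l=0$ when $K_l=0$, and $|p'_l|=\sigma|p_l|$ when $K_l=1$.
Given the types, the sum is Gaussian with mean $X=\sum_lv_{j_l}p_l$ and variance
\[
V\ge\sum_{l:K_l=1}\frac{\sigma^2p_l^2}{4J^2}+\sum_{l:K_l\ge2}I(j_l\ge1)J^2M^2p_l^2.
\]
Let $V_*$ be the right-hand side with every indicator replaced by one.
If $V_*=0$, then $X=0$ and the sum is symmetric.
Otherwise, Lemma~\ref{lem:match}(c) and Markov's inequality give $\Pr(V<V_*/2)\le2M/\Lambda$.
By Lemma~\ref{lem:match}(b), the terms of $X$ are centered, and so
\[
\bE[X^2]\le\sum_{l:K_l=1}3JMp_l^2+\sum_{l:K_l\ge2}M^2p_l^2\le\frac{12V_*}J.
\]
The total variation distance between $N(X,V)$ and $N(0,V)$ is at most $|X|/\sqrt V$.
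The law of $\sum_iw_iL_i$ is therefore within $2M/\Lambda+\sqrt{24/J}=o(1)$ of a mixture of centered Gaussian laws.
This verifies condition (c) of Lemma~\ref{lem:sym}.

\paragraph{Step 4: the nonlinear part is negligible.}
Write $\Psi=\Psi^\circ+\Psi^\ast$, where $\Psi^\circ=\bE_G[\phi(U)\mid z_S]-\phi_1B$ on $\cG$ and $\Psi^\circ=0$ off $\cG$.
On $\cG$, we have $\|\Psi^\ast\|\le n^{-12}$ by \eqref{eq:tail}.
Off $\cG$, we have $\Psi^\ast=-\phi_1B$.
Since $\bE\|B\|^8\le J^{O(1)}$ and $\Pr(\cG^c)\le e^{-\sqrt n}$, it follows that
\begin{equation}
\label{eq:star}
\bE\|\Psi^\ast\|^4\le2n^{-48}.
\end{equation}

Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $\mathbf K$, and mark its associated objects with primes.
Suppose that both satisfy $\cG$, and draw $U$ and $U'$ independently given $z_S$.
They are jointly Gaussian with unit variances and correlation $\langle B,B'\rangle$.
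Orthogonality of Hermite polynomials gives
\[
|\langle\Psi^\circ,\Psi^{\circ\prime}\rangle|=\Bigl|\sum_{d\ge5}\phi_d^2\langle B,B'\rangle^d\Bigr|\le|\langle B,B'\rangle|^5.
\]
The same identity gives $\|\Psi^\circ\|\le1$.
Both bounds also hold off $\cG$.

For regular $\mathbf K$, \eqref{eq:B} and Lemma~\ref{lem:match}(b) show that $\langle B,B'\rangle$ is an average of $k$ independent centered variables with tenth moments $J^{O(1)}$.
The Marcinkiewicz--Zygmund inequality yields $\bE[\langle B,B'\rangle^{10}\mid\mathbf K]\le J^{O(1)}k^{-5}$.
With \eqref{eq:star}, we obtain
\begin{equation}
\label{eq:overlap}
\bE\bigl[I(\mathbf K\text{ regular})\langle\Psi,\Psi'\rangle^2\bigr]\le J^{O(1)}n^{-5}.
\end{equation}

Consider the $N\times N$ matrix $\Gamma_{ii'}=\bE[\Psi_i\Psi_{i'}\mid\cO]$.
The training inputs are independent and have density at most $4/3$ with respect to $G$.
Thus, for $i\ne i'$,
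\[
\bE[\Gamma_{ii'}^2\mid\mathbf K]\le(4/3)^2\,\bE[\langle\Psi,\Psi'\rangle^2\mid\mathbf K].
\]
Since $N^2\le n^4$, \eqref{eq:overlap} shows that $\sum_{i\ne i'}\Gamma_{ii'}^2\le n^{-1/2}$ with probability $1-o(1)$.

It remains to control the diagonal.
A nonnegative quadratic form $F$ of a centered Gaussian vector with mean at most $v$ satisfies $\bE e^{F/(4v)}\le\sqrt2$, by diagonalization and convexity.
For regular $\mathbf K$, apply this with $v=J^{-3/2}$ to the two quadratic forms $\bE_G[\nu\mid z_S]^2$ and $z_S\mapsto\bE[B(z_S)^2\mid\mathbf K]$.
Both are at most $J^{-1/2}$ at all training inputs, except with probability $CNe^{-J/4}=o(1)$.
Since $\nu$ has conditional variance at most one, on this event
\[
q_i\ge1/2\quad\text{and}\quad\bE[B_i^2\mid\cO]\le J^{-1/2}\qquad\text{for all }i.
\]
On $\cG$, the variable $U-B$ is symmetric given $z_S$.
As $\phi$ is odd and $1$-Lipschitz, $|\bE_G[\phi(U)\mid z_S]|\le|B|$, and hence $|\Psi^\circ|\le2|B|$.
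Moreover, \eqref{eq:star} and Markov's inequality give $\sum_i\bE[(\Psi_i^\ast)^2\mid\cO]\le1/n$ with probability $1-o(1)$.
Therefore $\max_i\Gamma_{ii}\le CJ^{-1/2}$.

We have shown that, with probability $1-o(1)$ over $\cO$, the operator norm of $\Gamma$ is at most $CJ^{-1/2}$.
By \eqref{eq:split}, conditions (a) and (b) of Lemma~\ref{lem:sym} then hold with $\gamma=CJ^{-1/4}$.

\paragraph{Step 5: conclusion.}
Fix an $\cO$ for which the conclusions of Steps 3 and 4 hold, and fix the method's randomness.
The method outputs $+1$ exactly when $\sum_iw_iy_i\in A$, for a fixed vector $w$ and a fixed half-line $A$.
The sign $\varsigma$ is still uniform, and reversing it negates the label vector in law.
Let $T$ have the conditional law of $\sum_iw_iy_i$ given $\varsigma=+1$.
By Lemma~\ref{lem:sym}, the conditional probability that $\widehat f=\varsigma$ is
\[
\tfrac12\Pr(T\in A)+\tfrac12\Pr(-T\notin A)\le\tfrac12+CJ^{-1/20}.
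\]
This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Fix $(P,Q)\in\cP$.
Norms and inner products now refer to $P$.
Write the output of the given method as $a(x_{1:n},y_{1:n},\omega)\in\{-1,+1\}$, where $\omega$ consists of the test inputs and the method's randomness.
Let $F(\mu)$ be the expected output when the label function is $\mu$.
If $|\langle r,\mu\rangle|\ge4\varepsilon$, the method errs with probability at most $1/4$.
Hence, for every measurable $\psi\colon\cX\to[-1,1]$,
\begin{equation}
\label{eq:detect}
\langle r,\psi\rangle\ge8\varepsilon\quad\Longrightarrow\quad F(\psi/2)-F(-\psi/2)\ge1\ge\langle r,\psi\rangle.
\end{equation}

\paragraph{Influence functions.}
Let $\partial_ia$ be half the difference between the outputs with $y_i=+1$ and with $y_i=-1$.
A \emph{seed} $\Omega=(x_{1:n},\omega,i,t)$ consists of fresh inputs and randomness for the method, a uniform index $i\in[n]$, and a uniform $t\in[-1/2,1/2]$.
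For $b\in\{-1,+1\}^n$, define $g_{\Omega,b}(x)=n\,\bE_y[\partial_ia]$, where $x_i$ is replaced by $x$ and the labels $y_j$ are independent with means $tb_j$.
Computing this function requires no observed label.

For the analysis, let $g^\psi$ be $g_{\Omega,b}$ with the $b_j$ drawn independently with means $\psi(x_j)$.
The expected output is multilinear in the label means, so
\begin{equation}
\label{eq:deriv}
\bE\langle g^\psi,\psi\rangle=\int_{-1/2}^{1/2}\frac d{dt}F(t\psi)\,dt=F(\psi/2)-F(-\psi/2).
\end{equation}
For fixed $(x_{1:n},\omega,t,b)$, Bessel's inequality for the orthonormal variables $(y_i-tb_i)/\sqrt{1-t^2}$ gives $(1-t^2)\sum_i(\bE_y[\partial_ia])^2\le1$.
Since $g_{\Omega,b}$ does not depend on $(x_i,b_i)$, we can compute its norm by evaluating it at $x=x_i$.
Averaging over $i$ then gives
\begin{equation}
\label{eq:norm}
\bE\|g^\psi\|_2^2\le4n/3.
\end{equation}

\paragraph{A finite list of weight functions.}
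Let $\mathcal K$ be the convex hull of $0$ and all the functions $\bE[g^\psi]$.
By the Hahn--Banach theorem, \eqref{eq:detect}, and \eqref{eq:deriv},
\[
\inf_{g\in\mathcal K}\|r-g\|_1=\sup_{|\psi|\le1}\Bigl(\langle r,\psi\rangle-\sup_{g\in\mathcal K}\langle g,\psi\rangle\Bigr)\le8\varepsilon.
\]
Choose $\bar g\in\mathcal K$ with $\|r-\bar g\|_1\le9\varepsilon$.
It is the mean of a random function that equals either $0$ or some $g_{\Omega,b}$, and that satisfies \eqref{eq:norm}.
The average of $T=\lceil2n/\varepsilon^2\rceil$ independent copies of this function is within $\varepsilon$ of $\bar g$ in expected $L_2$ norm.

The first step of our method draws $T$ seeds.
It lists all $(2^n+1)^T$ averages obtained by choosing, for each seed, either $0$ or one of its functions $g_{\Omega,b}$.
It then clips each average to $[0,r_{\max}]$.
The resulting list $\mathcal L$ satisfies $\bE\min_{g\in\mathcal L}\|g-r\|_1\le10\varepsilon$.

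\paragraph{Selection and weighting.}
Let $\widehat P$ and $\widehat Q$ be the empirical distributions of $N'$ fresh training inputs and $N'$ fresh test inputs.
With $\mathcal V=\{\sign(g-g'):g,g'\in\mathcal L\}$, choose $\widehat g\in\mathcal L$ to minimize
\[
d(g)=\max_{\psi\in\mathcal V}\bigl|\bE_{\widehat P}[g\psi]-\bE_{\widehat Q}[\psi]\bigr|.
\]
Let $\Xi$ be the largest absolute deviation of $\bE_{\widehat P}[g\psi]-\bE_{\widehat Q}[\psi]$ from $\langle g-r,\psi\rangle$ over $\mathcal L\times\mathcal V$.
For every $g\in\mathcal L$, testing against $\sign(\widehat g-g)$ gives
\[
\|\widehat g-g\|_1\le d(\widehat g)+d(g)+2\Xi\le2\|g-r\|_1+4\Xi.
\]
Hoeffding's inequality and a union bound give $\bE[\Xi]\le Cr_{\max}\sqrt{Tn/N'}$.
This is at most $\varepsilon$ for some $N'=O(r_{\max}^2n^2/\varepsilon^4)$, and then $\bE\|\widehat g-r\|_1\le34\varepsilon$.

The second step outputs the sign of $\widehat\theta=\frac1{N'}\sum_i\widehat g(x_i)y_i$, computed on $N'$ further training samples.
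Its expected excess risk is at most
\[
\bE|\widehat\theta-\theta|\le34\varepsilon+r_{\max}/\sqrt{N'}\le35\varepsilon.
\]
The weights depend only on inputs and internal randomness, so the method is two-step.
It uses at most $Tn+2N'$ samples of each kind. \qed

\end{document}
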